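# The Number of Perfect $\{0,\pm1\}$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $\{0,\pm1\}$-matrix is perfect if its generalized set-packing polytope is integral. We count the full-dimensional polytopes defined by perfect $\{0,\pm1\}$-matrices with $n$ columns. Their number is

$$(1+o(1))\sum_{k=0}^n\binom nk 2^k3^{k(n-k)}=3^{n^2/4+O(n)},$$

and almost all of them have an explicit description in terms of split graphs. Up to unimodular, affine or combinatorial equivalence, their number is $12^{n^2/12+o(n^2)}$. For perfect $\{0,1\}$-matrices both counts are known to be $2^{n^2/4+o(n^2)}$.

## 1. Introduction

For a $\{0,\pm1\}$-matrix $A$ with $n$ columns, let $\nu(A)$ be the vector that records the number of $-1$'s in each row, and put

$$P(A)=\{x \mid x\in\mathbf R^n,\ \mathbf 0\le x\le\mathbf 1,\ Ax\le\mathbf 1-\nu(A)\}.\tag{1.1}$$

Following Conforti, Cornuéjols and de Francesco [6], $A$ is *perfect* if $P(A)$ is integral. We call $P(A)$ a *perfect polytope* if $A$ is perfect and $P(A)$ is full-dimensional. Let $p(n)$ be the number of perfect polytopes in $\mathbf R^n$. A full-dimensional polytope has a unique irredundant description. Hence $p(n)$ also counts, up to the order of the rows, the perfect matrices that have no redundant row and define a full-dimensional polytope.

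The known characterizations of perfectness [2, 5, 6, 8, 21] reduce it to the perfectness of undirected graphs. In that of Ando [2], a suitably reduced matrix is described by a closed bidirected graph, and the graph is perfect exactly when it is perfect after its signs are erased. This leaves open how much the signs add. How many perfect polytopes are there, and how many are essentially different from those of $\{0,1\}$-matrices?

Two known results suggest that the signs add little. A graph is *generalized split* if it or its complement contains a clique whose deletion leaves a disjoint union of cliques. Such graphs are perfect.

**Theorem 1.1** (Prömel and Steger [18]; see also [16]): *Almost all perfect graphs are generalized split. In particular, there are $2^{n^2/4+O(n\log n)}$ perfect graphs on $n$ vertices.* □

**Theorem 1.2** (Allen [1]; see also Ilinca and Kahn [11]): *Almost every Boolean function defined by a 2-SAT formula becomes monotone after some of its variables are complemented.* □

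By Theorem 1.2, almost every closed bidirected graph is an undirected graph with some variables complemented. We show that perfectness reverses this conclusion. Our first result (Theorem 4.4) is that, for some $c>0$,

$$p(n)=(1+O(2^{-cn}))\,f(n),\qquad f(n)=\sum_{k=0}^n\binom nk2^k3^{k(n-k)}.\tag{1.2}$$

Moreover, after complementing variables, almost every perfect polytope has the form

$$x\ge\mathbf 0,\qquad x(K)\le1,\qquad x(Y_v)\le x(v)\le1-x(X_v)\quad(v\notin K),\tag{1.3}$$

where $K$ is a set of columns, $X_v$ and $Y_v$ are disjoint subsets of $K$, and $x(Z)=\sum_{v\in Z}x(v)$. Only a fraction $(2/3)^{n^2/4+o(n^2)}$ of the perfect polytopes arise from $\{0,1\}$-matrices by complementing variables.

The polytope (1.3) is, however, a unimodular image of a stable set polytope. So it remains to ask whether the signs produce many new shapes. Our second result (Theorem 5.5) is that the number of perfect polytopes in $\mathbf R^n$ up to unimodular, affine or combinatorial equivalence is

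$$12^{n^2/12+o(n^2)}=(2.289\ldots)^{n^2/4+o(n^2)}.\tag{1.4}$$

For $\{0,1\}$-matrices the corresponding number is $2^{n^2/4+o(n^2)}$, by Theorem 1.1 and the lower bound that Fiorini, Macchia and Pashkovich [7] proved in their study of 2-level polytopes. Thus almost every perfect polytope is equivalent to a stable set polytope of a perfect graph, while almost no equivalence class contains one. In (1.4) we determine only the leading term of the exponent.

We borrow several methods. The regularity lemma was used to count 2-SAT functions by Bollobás, Brightwell and Leader [4]. The induction in Section 4 is in the manner of Kleitman and Rothschild [13]. The changes of coordinates in Section 5 are related to Stanley's transfer map [20] and to the equivalences studied by Hibi and Li [9]. The constant $12$ comes from an inequality in the style of Moon and Moser [17].

Section 2 recalls the necessary facts on bidirected graphs. Section 3 covers the graphs to be counted by few templates. Sections 4 and 5 prove (1.2) and (1.4), respectively.

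## 2. Perfect Bidirected Graphs

### 2.1. Closed bidirected graphs

Let $V=\{1,\dots,n\}$. Each vertex $v$ has two *literals* $v^+$ and $v^-$, whose values at $x\in\mathbf R^V$ are $x(v)$ and $1-x(v)$. An *arc* is an unordered pair $u^sv^t$ of literals with $u\ne v$. We regard a bidirected graph $G$ as a set of arcs. Its *underlying graph* $\underline G$ joins $u$ and $v$ if there is an arc $u^sv^t$. Adjacency always refers to $\underline G$.

A *solution* of $G$ is a $\{0,1\}$-vector at which no arc has both literals equal to $1$. The convex hull of the solutions is denoted by $P_I(G)$. *Switching* at $v$ interchanges $v^+$ and $v^-$, which replaces $x(v)$ by $1-x(v)$.

The graph $G$ is *closed* if it satisfies the following two conditions.

(C1) Any two vertices are joined by at most one arc.

(C2) If $u^sv^t$ and $v^{-t}w^r$ are arcs, then $u^sw^r$ is an arc.

In a closed graph, every set of literals on distinct vertices that contains no arc extends to a solution. Indeed, by (C1) and (C2), one of the two literals of any further vertex can be added without creating an arc. In particular, a closed graph is determined by its solutions.

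A *biclique* is a set of literals any two of which form an arc. Let $Q(G)$ be the set of $x\in[0,1]^V$ at which the values of each biclique sum to at most $1$. (The strong bicliques of [12] suffice to define $Q(G)$.)

**Theorem 2.1** (Johnson and Padberg [12]; Ikebe and Tamura [10], Sewell [19]): *Let $G$ be closed. Then $P_I(G)$ is full-dimensional, and $Q(G)=P_I(G)$ if and only if $\underline G$ is perfect.* □

We use the characterization of [2] in the following form.

**Corollary 2.2:** *The map $G\mapsto P_I(G)$ is a bijection from the closed bidirected graphs on $V$ with perfect underlying graph to the perfect polytopes in $\mathbf R^V$.*

(Proof) If $\underline G$ is perfect, then $P_I(G)=Q(G)=P(A)$, where the rows of $A$ are the signed characteristic vectors of the bicliques. Injectivity was noted above.

Conversely, let $P(A)$ be a perfect polytope. Let $G$ consist of the arcs whose two literals are never both $1$ at a vertex of $P(A)$. Then (C2) holds, and full-dimensionality gives (C1). Each row of $A$ is a biclique of $G$, so $P_I(G)\subseteq Q(G)\subseteq P(A)\subseteq P_I(G)$. By Theorem 2.1, $\underline G$ is perfect. □

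Let $\mathcal C_n$ be the set of closed bidirected graphs on $V$ whose underlying graph has no induced 5-cycle. It contains all the graphs of Corollary 2.2, and our upper bounds will hold for all of $\mathcal C_n$.

### 2.2. Split bidirected graphs

The *color* of a pair of vertices is its arc, or $0$ if it has none. A *frame* is a pair $(K,\sigma)$ with $K\subseteq V$ and $\sigma\colon K\to\{+,-\}$. We write $I=V\setminus K$. A frame *allows* the following colors:

(i) only $u^{\sigma(u)}w^{\sigma(w)}$, for $u,w\in K$;

(ii) only $0$, for two vertices of $I$;

(iii) $0$, $w^{\sigma(w)}v^+$ and $w^{\sigma(w)}v^-$, for $w\in K$ and $v\in I$.

A pair of vertices is *defective* if its color is not allowed. We call $G$ *split* if it has a frame with no defective pair.

Any choice of allowed colors gives a closed graph, since only vertices of $I$ can carry both signs and (i) supplies the arcs required by (C2). The underlying graph is split, hence perfect. If we switch so that $\sigma\equiv+$, then $Q(G)$ is (1.3), where $X_v$ and $Y_v$ consist of the vertices joined to $v^+$ and to $v^-$, respectively.

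Putting $k=n/2+j$ in (1.2) and applying Stirling's formula and dominated convergence, we get

$$f(n)=(\theta_n+o(1))\sqrt{\frac2{\pi n}}\;2^{3n/2}\,3^{n^2/4},\qquad\theta_n=\sum_{j\in\mathbf Z+n/2}2^j3^{-j^2}.\tag{2.1}$$

The constant $\theta_n$ depends only on the parity of $n$.

**Lemma 2.3:** *The number $s(n)$ of split bidirected graphs on $V$ satisfies $(1-O(2^{-cn}))f(n)\le s(n)\le f(n)$ for some $c>0$.*

(Proof) The number $f(n)$ counts frames together with a choice of allowed colors. Frames with $\bigl||K|-n/2\bigr|>n/10$ contribute at most $3^{n+0.24n^2}$.

For any other frame, choose allowed colors uniformly at random. The expected degree is at least $2n/3-1$ in $K$ and at most $2n/5$ in $I$. By Hoeffding's inequality, outside an event of exponentially small probability, $K$ is the set of vertices of degree greater than $n/2$. The graph then determines $K$, and hence $\sigma$. □

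## 3. Templates

A *template* $T$ assigns a nonempty list of colors to each pair of vertices. A graph *fits* $T$ if each pair has a color from its list. A pair is *open* if its list has at least two colors.

**Lemma 3.1:** *For every $\gamma>0$ and all large $n$ there is a family of at most $2^{\gamma n^2}$ templates such that each $G\in\mathcal C_n$ fits a member $T$ with the following properties.*

(i) *All lists have at most three colors, and the open pairs form a triangle-free graph. In particular, at most $n^2/4$ pairs are open.*

(ii) *If $0<\beta<1/8$ and $T$ has at least $(1/4-\beta)n^2$ lists of size three, then $G$ has a frame with at most $(4\beta+\gamma)n^2$ defective pairs.*

(Proof) Take $d>0$ small, then $\varepsilon>0$ small in terms of $d$, and then $n$ large. In this proof, $o(1)$ denotes a quantity that tends to $0$ with $d$, uniformly in $G$.

*Step 1: Regularization.* The multicolor regularity lemma [14] gives an equipartition $V_1,\dots,V_k$ of $V$, with $1/\varepsilon\le k\le k_1(\varepsilon)$, in which all but $\varepsilon k^2$ pairs of classes are $\varepsilon$-regular in all five colors. We call these pairs of indices *regular*. (To handle the dependence of colors on the order of the two ends, refine a partition of $V$ into many equal intervals, and count two classes in the same interval as irregular.)

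For a regular pair $ij$, let $L(ij)\ne\emptyset$ be the set of colors of density at least $d$ between $V_i$ and $V_j$. We write these colors as arcs on $i,j$ or as $0$. The embedding lemma [14] gives the following.

(E) On at most five pairwise regular indices, every choice of colors from the lists occurs as an induced subgraph of $G$.

A regular pair $ij$ is *open* if $|L(ij)|\ge2$. It is *free at $j$* if $L(ij)$ contains arcs with both signs at $j$. An open pair that is free at neither end has a list consisting of $0$ and one arc, and we call it *optional*.

Let $h,i,j$ be pairwise regular. By (E) and (C2),

$$i^sj^t\in L(ij),\quad j^{-t}h^r\in L(jh)\quad\Longrightarrow\quad L(ih)=\{i^sh^r\}.\tag{3.1}$$

Consequently,

$$ij\text{ is free at }j\text{ and }L(jh)\ne\{0\}\quad\Longrightarrow\quad|L(ih)|=1.\tag{3.2}$$

*Step 2: Few pairs are free at both ends.* Suppose $ij$ and $hj$ are both free at both ends. If $ih$ were regular, then (3.1) would apply with both values of $s$, which is impossible. So for fixed $j$, the indices $i$ with $ij$ free at both ends span only irregular pairs. There are therefore $o(k)$ of them, and $o(k^2)$ such pairs in all.

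Any other regular pair has at most three colors. It has three only if its list is $\{0,i^sj^+,i^sj^-\}$ for a suitable naming of its ends.

*Step 3: There are few open triangles.* By (3.2), all three pairs of an open triangle are optional. Fix an index $a$, and let $B_a$ be the graph of the pairs $ij$ for which $aij$ is an open triangle.

Suppose $iji'j'$ is a 4-cycle of $B_a$ with $ii'$ and $jj'$ regular. Choose any colors for $ii'$ and $jj'$ from their lists. The vertices of a 5-cycle can be divided into one vertex and two pairs, each pair being adjacent or nonadjacent as prescribed. The remaining eight pairs among $a,i,i',j,j'$ are optional, so (E) produces an induced 5-cycle in $\underline G$. This is a contradiction.

Thus every 4-cycle of $B_a$ has an irregular diagonal, and $B_a$ has $o(k^4)$ closed walks of length four. A graph with $k$ vertices and $e$ edges has at least $(2e/k)^4$ such walks, so $B_a$ has $o(k^2)$ edges. Hence there are $o(k^3)$ open triangles. By the triangle removal lemma [14], some set of $o(k^2)$ pairs meets them all.

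*Step 4: The template.* We *discard* the following $o(k^2)$ pairs of indices:

- the irregular pairs;
- the pairs free at both ends;
- the set of pairs found in Step 3;
- all pairs containing an index that lies in more than $\sqrt\varepsilon k$ irregular pairs.

Let $u\in V_i$ and $v\in V_j$. If $i\ne j$, the pair $ij$ is not discarded, and the color of $uv$ lies in $L(ij)$, give $uv$ the list $L(ij)$. Otherwise call $uv$ *exceptional*, and give it the list consisting of its color in $G$.

This template satisfies (i), the bound $n^2/4$ being Mantel's theorem. There are $o(n^2)$ exceptional pairs. The template is determined by the partition, the lists $L$, and the exceptional pairs with their colors. So there are at most $2^{\gamma n^2}$ possibilities when $d$ is small.

*Step 5: Proof of* (ii). Let $D$ be the triangle-free graph of undiscarded pairs of indices with three colors. Write $i\to j$ if $ij\in D$ is free at $j$, and let $s(i,j)$ be the sign at $i$ of its two arcs. By (3.1), if $i\to j$, $hj\in D$ and $ih$ is regular, then

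$$h\to j\quad\text{and}\quad L(ih)=\{i^{s(i,j)}h^{s(h,j)}\}.\tag{3.3}$$

By assumption, $|D|\ge(1/4-\beta-o(1))k^2$. By the Cauchy–Schwarz inequality there is a pair $a\to b$ with $\deg_D(a)+\deg_D(b)\ge4|D|/k$. Let $\mathcal K$ consist of $a$ and the $D$-neighbors $h$ of $b$ with $ha$ regular. Let $\mathcal I$ consist of $b$ and the $D$-neighbors $j$ of $a$ with $jb$ regular. These sets are disjoint because $D$ is triangle-free, and together they omit at most $(4\beta+o(1))k$ indices. We examine the regular pairs within $\mathcal K\cup\mathcal I$.

By (3.3), $h\to b$ for all $h\in\mathcal K$. Put $\sigma(h)=s(h,b)$. By (3.3) again, a regular pair $hh'$ in $\mathcal K$ has the list $\{h^{\sigma(h)}h'^{\,\sigma(h')}\}$.

For $j\in\mathcal I$ we have $a\to j$, since $j\to a$ would give $b\to a$ by (3.3). Hence a regular pair in $\mathcal I$ has the list $\{0\}$, by (3.2).

Finally, let $h\in\mathcal K$ and $j\in\mathcal I\setminus\{b\}$ form a regular pair. Then $L(hj)$ has no arc using $h^{-\sigma(h)}$, for otherwise (3.1) would put an arc in $L(jb)=\{0\}$. The same holds for $j=b$ by the definition of $\sigma$.

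Let $K$ be the union of the classes indexed by $\mathcal K$, with the signs given by $\sigma$. In this frame, every defective pair is exceptional or meets an omitted class. This proves (ii). □

**Corollary 3.2:** *For every $\lambda>0$ there is $\delta>0$ such that, for large $n$, all but at most $3^{(1/4-\delta)n^2}$ graphs in $\mathcal C_n$ have a frame with at most $\lambda n^2$ defective pairs.*

(Proof) We may assume $\lambda<1/2$. Apply Lemma 3.1 with $\beta=\lambda/5$ and $\gamma=\beta/2$. A template satisfying (i) with fewer than $(1/4-\beta)n^2$ lists of size three is fitted by at most

$$2^{n^2/4}(3/2)^{(1/4-\beta)n^2}=3^{n^2/4}(2/3)^{\beta n^2}$$

graphs. Since $2^{1/2}\cdot2/3<1$, summing over the templates gives the claim. □

## 4. The Number of Perfect Polytopes

Fix a small constant $\eta>0$. It must be less than $1/12$ and small enough for Lemma 4.3.

A frame of $G$ is *rich* if $\bigl||K|-n/2\bigr|\le\eta n$ and the following holds: for all $X\subseteq K$ and $Y\subseteq I$ with $|X|,|Y|\ge\eta n$, and for each sign $t$, there is an arc $w^{\sigma(w)}v^t$ with $w\in X$ and $v\in Y$.

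**Lemma 4.1:** *There is $\delta>0$ such that, for large $n$, all but at most $3^{(1/4-\delta)n^2}$ graphs in $\mathcal C_n$ have a rich frame with at most $\eta^2n^2/2$ defective pairs.*

(Proof) Let $\lambda\le\eta^2/2$. By Corollary 3.2, it suffices to bound the number of graphs having a frame that has at most $\lambda n^2$ defective pairs and is not rich.

The frame and the defective pairs with their colors can be chosen in $2^{O(\lambda\log(1/\lambda))n^2}$ ways. If $\bigl||K|-n/2\bigr|>\eta n$, the other colors can be chosen in at most $3^{(1/4-\eta^2)n^2}$ ways. Otherwise, choose $X,Y,t$ violating richness. Each nondefective pair in $X\times Y$ then has only two possible colors, so there are at most $2^{n+1}3^{n^2/4}(2/3)^{\eta^2n^2}$ choices. Taking $\lambda$ small in terms of $\eta$ proves the lemma. □

A frame is *good* if $\bigl||K|-n/2\bigr|\le2\eta n$ and each vertex lies in at most $6\eta n$ defective pairs. The *status* of a vertex in a frame is $\sigma(v)$ if $v\in K$, and $0$ if $v\in I$.

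**Lemma 4.2:** *A closed graph that has a rich frame with at most $\eta^2n^2/2$ defective pairs has a good frame.*

(Proof) Switch so that $\sigma\equiv+$. We first show that any one vertex $z$ can be given a status for which it lies in fewer than $5\eta n$ defective pairs, the other statuses being unchanged. For signs $s,t$, let $Y_{st}$ be the set of $v\in I$ such that $z^sv^t$ is an arc.

Case 1: $|Y_{st}|\ge\eta n$ for some $s,t$. By richness, all but fewer than $\eta n$ vertices $w\in K$ have an arc $w^+v^{-t}$ with $v\in Y_{st}$. For these vertices, (C2) gives the arc $z^sw^+$. As $|K|>2\eta n$, (C1) prevents the same conclusion for $-s$. Hence $|Y_{-s,+}|$ and $|Y_{-s,-}|$ are less than $\eta n$. With status $s$, the vertex $z$ lies in fewer than $3\eta n$ defective pairs.

Case 2: $|Y_{st}|<\eta n$ for all $s,t$. Then $z$ has fewer than $4\eta n$ neighbors in $I$. Let $X$ be the set of $w\in K$ such that an arc joins $z$ to $w^-$. If $|X|\ge\eta n$, then richness and (C2) make $z$ adjacent to all but fewer than $\eta n$ vertices of $I$. This is impossible since $|I|>5\eta n$. So $|X|<\eta n$, and with status $0$ the vertex $z$ lies in fewer than $5\eta n$ defective pairs.

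At most $\eta n$ vertices lie in $\eta n$ or more defective pairs of the given frame. Assign the new statuses to these vertices simultaneously, and leave the others unchanged. The resulting frame is good. □

**Lemma 4.3:** *If $\eta$ is small enough and $n$ is large, at most $2.9^n|\mathcal C_{n-2}|$ graphs in $\mathcal C_n$ have a good frame with a defective pair.*

(Proof) Choose the defective pair $yz$, its color, and the statuses of $y$ and $z$, in $O(n^2)$ ways. Choose $H=G-\{y,z\}$ in at most $|\mathcal C_{n-2}|$ ways.

We next choose the frame on $H$. Consider two frames of $H$ in each of which every vertex lies in at most $6\eta n$ defective pairs. For statuses $a\ne b$, let $W$ be the set of vertices with status $a$ in the first frame and $b$ in the second. Every pair in $W$ is defective in one of the two frames, so $|W|\le12\eta n+1$. Thus the frames differ at no more than $72\eta n+6$ vertices. Given $H$, there are therefore $2^{O(\eta\log(1/\eta))n}$ choices for its frame.

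A bound of the same form holds for the choice of the vertices $u$ for which $uy$ or $uz$ is defective, together with the colors of these two pairs. For every other vertex $u$ of $H$, we count the possible colors of $uy$ and $uz$.

Case 1: $y,z\in I$, joined by $y^sz^t$. For $u\in I$ there is one possibility. For $u\in K$, condition (C2) excludes the combination of $u^{\sigma(u)}y^{-s}$ with color $0$ on $uz$. At most eight possibilities remain.

Case 2: $y,z\in K$. For $u\in K$ there is one possibility. For $u\in I$, the combination of $y^{\sigma(y)}u^+$ and $z^{\sigma(z)}u^-$ is excluded, since it would force the allowed color on $yz$. At most eight possibilities remain.

Case 3: $y\in K$ and $z\in I$, joined by $y^{-\sigma(y)}z^t$. For $u\in K$ there are at most three possibilities. For $u\in I$ the pair $uz$ has color $0$, and then so does $uy$ by (C2).

In each case there are at most $8^{(1/2+2\eta)n}$ choices in all. Since $\sqrt8<2.9$, the lemma follows. □

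We can now prove our first main theorem.

**Theorem 4.4:** *There is $c>0$ such that the number of perfect polytopes in $\mathbf R^n$ is*

$$p(n)=(1+O(2^{-cn}))\sum_{k=0}^n\binom nk2^k3^{k(n-k)}.$$

*All but a fraction $O(2^{-cn})$ of them have the form* (1.3) *after complementing some variables.*

(Proof) By Corollary 2.2, $s(n)\le p(n)\le|\mathcal C_n|$. Lemmas 4.1–4.3 give, for large $n$,

$$|\mathcal C_n|\le s(n)+3^{(1/4-\delta)n^2}+2.9^n|\mathcal C_{n-2}|.\tag{4.1}$$

By (2.1), $f(n-2)/f(n)=O(3^{-n})$. Thus $r(n)=|\mathcal C_n|/f(n)$ satisfies

$$r(n)\le1+o(1)+O((2.9/3)^n)\,r(n-2),$$

and so $r(n)$ is bounded. Substituting this in (4.1), we obtain $|\mathcal C_n|-s(n)=O((2.9/3)^n)f(n)$. Both assertions follow from Lemma 2.3. □

## 5. Equivalence Classes of Perfect Polytopes

Substituting $x(v)-x(Y_v)$ for $x(v)$, for all $v\notin K$, turns (1.3) into the stable set polytope of the underlying split graph. We first show how to remove all signs of this kind from an arbitrary closed graph.

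### 5.1. Normal Horn graphs

A closed graph is *Horn* if $\mathbf 0$ is a solution, that is, if it has no arc $u^-v^-$. As in [2, 5], switching makes any closed graph Horn. In a Horn graph, write $u\prec v$ for the arc $u^+v^-$ and $u\mathbin{\#}v$ for the arc $u^+v^+$. Condition (C2) then says that $\prec$ is transitive and that $u\prec v\mathbin{\#}w$ implies $u\mathbin{\#}w$.

Call a Horn graph *normal* if, whenever $w\prec v$, some $u\ne w$ with $u\prec v$ is nonadjacent to $w$.

**Lemma 5.1:** *For every closed graph $G$ there is a normal Horn graph $G'$ with the same underlying graph such that $P_I(G')$ is unimodularly equivalent to $P_I(G)$.*

(Proof) We may assume that $G$ is Horn. Suppose that $w\prec v$ and that $w$ is adjacent to every other $u\prec v$. Keeping $w$ fixed, choose such a $v$ minimal with respect to $\prec$. Then there is no $u$ with $w\prec u\prec v$. Put

$$W=\{w\}\cup\{u\mid u\prec w\},\qquad U=\{u\mid u\prec v\}\setminus W.$$

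Every $u\in U$ satisfies $u\mathbin{\#}w$, and hence $u\mathbin{\#}u'$ for all $u'\in W$. Form $G'$ by replacing $u\prec v$ with $u\mathbin{\#}v$ for each $u\in W$.

We check that $G'$ is closed. Transitivity could fail only for $a\prec b\prec v$ with $a\in W$ and $b\in U$. But such $a,b$ satisfy $a\mathbin{\#}b$, so this does not occur. The second implication needs checking only for the new arcs $u\mathbin{\#}v$ with $u\in W$. If $a\prec u$, then $a\in W$, so $a\mathbin{\#}v$ in $G'$. If $a\prec v$ in $G'$, then $a\in U$, so $a\mathbin{\#}u$.

We claim that replacing $x(v)$ by $x(v)-x(w)$ maps the solutions of $G$ onto those of $G'$. In either graph, $x(w)=0$ forces $x=0$ on $W$. So the solutions with $x(w)=0$ are the same for both.

Now take a solution of $G-v=G'-v$ with $x(w)=1$. It has a unique extension to $G$, namely $x(v)=1$, because $v\prec a$ implies $w\prec a$ and $v\mathbin{\#}a$ implies $w\mathbin{\#}a$. It has a unique extension to $G'$, namely $x(v)=0$, because $x=0$ on $U$. This proves the claim.

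The operation decreases the number of pairs related by $\prec$. Repeating it yields a normal graph. □

### 5.2. An inequality for undirected graphs

For an undirected graph $F$, let $\kappa(F)$ be the number of its components with at least two vertices, and put

$$Z(F)=\sum_{S\subseteq V(F)}2^{\kappa(F[S])}.$$

**Lemma 5.2:** *Every graph $F$ on $m$ vertices satisfies $Z(F)\le12^{m/3}$. Equality holds for disjoint unions of triangles.*

(Proof) Put $\alpha=12^{1/3}$ and $\rho=2/\alpha$. Then $\rho^3=2/3$ and $\rho<0.874$. We use induction on $m$. Since $Z$ is multiplicative over components, we may assume that $F$ is connected. For a vertex, an edge, a path on three vertices and a triangle, $Z$ equals $2$, $5$, $11$ and $12$, and the bound holds.

Let $m\ge4$, and let $v$ have maximum degree $\Delta\ge2$. Write $N[C]$ for the closed neighborhood of a set $C$. Classify the sets $S$ according to whether they contain $v$ and, if so, according to the component of $v$ in $F[S]$. This gives

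$$Z(F)=Z(F-v)+Z(F-N[v])+2\sum_CZ(F-N[C]),$$

where $C$ runs over the connected sets with $v\in C$ and $|C|\ge2$. By induction,

$$\frac{Z(F)}{\alpha^m}\le\frac1\alpha+R,\qquad R=\alpha^{-(\Delta+1)}+2\sum_C2^{-|N[C]|}\rho^{|N[C]|}.$$

Since $1/\alpha<0.44$, it suffices to show $R<0.55$.

For a uniformly random $S$, the probability that $C$ is the component of $v$ is $2^{-|N[C]|}$. Hence $\sum_C2^{-|N[C]|}=1/2-2^{-(\Delta+1)}$. Also $|N[C]|\ge\Delta+1$, so

$$R\le\rho^{\Delta+1}(1-2^{-(\Delta+1)}).$$

For $\Delta=3$ this is less than $0.547$. For $\Delta\ge4$ it is less than $\rho^5<0.51$.

If $\Delta=2$, some neighbor $a$ of $v$ has a neighbor outside $N[v]$. The sets $C$ containing $a$ have total probability $1/4$ and satisfy $|N[C]|\ge4$. The others have total probability $1/8$. Therefore $R\le1/12+\rho^3/4+\rho^4/2<0.542$. □

### 5.3. Counting the classes

**Lemma 5.3:** *The polytopes $P_I(G)$ with $G\in\mathcal C_n$ fall into at most $12^{n^2/12+o(n^2)}$ unimodular equivalence classes.*

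(Proof) By Lemma 5.1 and a permutation of coordinates, it suffices to count the normal Horn graphs in $\mathcal C_n$ in which $u\prec v$ implies $u<v$. In such a graph, each arc has sign $+$ at its smaller end. By Lemma 3.1, it is enough to show that at most $12^{n^2/12}$ of them fit a given template with at most $n^2/4$ open pairs.

Suppose that the graph on $\{1,\dots,v-1\}$ has been chosen. Let $U_v$ be the set of $u<v$ for which $uv$ is open. The colors of the other pairs $uv$ with $u<v$ are prescribed. Let $F$ be the complement of the underlying graph induced on $U_v$. Choose the set $S\subseteq U_v$ of neighbors of $v$ in $U_v$. It remains to choose the signs at $v$ of the corresponding arcs.

By (C2), two nonadjacent neighbors of $v$ are joined to the same literal of $v$. Thus the sign is constant on each component of $F[S]$.

Suppose that $\{w\}$ is a one-vertex component of $F[S]$. We claim that $w\prec v$ if and only if $w$ has a nonneighbor $u\notin U_v$ with $u\prec v$. The "if" part is the preceding observation. For the converse, normality gives a nonneighbor $u$ of $w$ with $u\prec v$, and $u\notin S$ because $w$ is isolated in $F[S]$. Hence $u\notin U_v$, as claimed. The sign for $w$ is therefore determined by what is already known.

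So there are at most $Z(F)\le12^{|U_v|/3}$ ways to add $v$. Since $\sum_v|U_v|\le n^2/4$, the lemma follows. □

**Lemma 5.4:** *There are at least $12^{n^2/12-O(n\log n)}$ pairwise affinely inequivalent perfect polytopes in $\mathbf R^n$.*

(Proof) Let $n$ be large and $m=\lfloor n/6\rfloor$. Let $K$ be the union of disjoint triples $T_1,\dots,T_m$, and put $I=V\setminus K$. Join vertices $w,w'$ in different triples by $w^+w'^{\,+}$.

For each $v\in I$ and each $j$, choose a set $N_{vj}\subseteq T_j$ and a sign $s_{vj}$, subject to $s_{vj}=+$ when $|N_{vj}|\le1$. Add the arcs $w^+v^{s_{vj}}$ for $w\in N_{vj}$. There are $1+3+2\cdot4=12$ choices for each $(v,j)$. For $v$ in a fixed set $I_0\subseteq I$ of size $\lceil\log_2(28m)\rceil$, we always take $N_{vj}=T_j$ and $s_{vj}=+$.

Each resulting graph is closed, because arcs with opposite signs at $v$ come from different triples. Its underlying graph is generalized split. We thus obtain a family $\mathcal F$ of

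$$12^{m(|I|-|I_0|)}=12^{n^2/12-O(n\log n)}$$

perfect polytopes. We show that an affine class contains at most $2^nn!$ of them. Write $x=(x_K,x_I)$, and call a map $(x_K,x_I)\mapsto(x_K,x_I+Mx_K)$, with $M$ a real matrix, a *shear*.

*Step 1: An affine equivalence between members of $\mathcal F$ is a symmetry of $[0,1]^V$ followed by a shear.*

Let $P\in\mathcal F$. Its face $C=\{x\in P\mid x_K=\mathbf 0\}$ is the cube $\{\mathbf 0\}\times[0,1]^I$. At a vertex of $P$ outside $C$, the support of $x_K$ is a nonempty subset of one triple, and $x=0$ on $I_0$. There are at most $7m\cdot2^{|I|-|I_0|}\le2^{|I|}/4$ such vertices. A facet not containing $C$ contains at most half of the vertices of $C$. Hence a facet contains $C$ if and only if it has at least $2^{|I|}$ vertices.

A valid inequality that is tight on $C$ has the form $\sum_{w\in K}c_wx(w)\ge0$. Each unit vector occurs as $x_K$ for some solution, so all $c_w\ge0$. Since $C$ has codimension $|K|$, the facets containing $C$ are exactly those given by $x(w)=0$ for $w\in K$.

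An affine equivalence between members of $\mathcal F$ therefore permutes these facets. It then permutes the coordinates in $K$, as each takes exactly the values $0$ and $1$ on the vertices. It also restricts to a symmetry of the cube $C$. This proves the assertion of Step 1.

*Step 2: Two members of $\mathcal F$ related by a shear are equal.*

Let $S\subseteq T_j$, and consider the face on which $x_K$ is the characteristic vector $\chi_S$. It is a subcube. The coordinate $x(v)$ is free on it if $S\cap N_{vj}=\emptyset$. Otherwise $x(v)$ equals $0$ or $1$ according as $s_{vj}$ is $+$ or $-$. A shear translates the $I$-coordinates of this face by $M\chi_S$.

Taking $|S|=1$ shows that the two members have the same sets $N_{vj}$. Suppose that their signs $s_{vj}$ differ for some $(v,j)$. Then $N_{vj}$ contains two vertices $w,w'$. The $v$-th coordinate of $M\chi_S$ has the same nonzero value for $S=\{w\}$, $\{w'\}$ and $\{w,w'\}$. This contradicts linearity.

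Shears form a group. By Steps 1 and 2, a fixed $P\in\mathcal F$ is therefore equivalent to at most one member of $\mathcal F$ for each of the $2^nn!$ symmetries of $[0,1]^V$. □

Our second main theorem now follows.

**Theorem 5.5:** *The number of equivalence classes of perfect polytopes in $\mathbf R^n$ is*

$$12^{n^2/12+o(n^2)}$$

*for each of unimodular, affine and combinatorial equivalence.*

(Proof) Lemma 5.3 and Corollary 2.2 give the upper bound for unimodular equivalence, and hence for the two coarser relations. Lemma 5.4 gives the lower bound for affine equivalence, and hence for unimodular equivalence.

It remains to see that combinatorially equivalent perfect polytopes are affinely equivalent. This is a standard property of 2-level polytopes (see [3]). The slack of each inequality in (1.1) is $0$ or $1$ at each vertex of a perfect polytope. Mapping a point to its vector of facet slacks is therefore an affine isomorphism onto a polytope that depends only on the vertex–facet incidences. □
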